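# A Near-Linear Accuracy Barrier for LightDP with Real-Valued Noise, and a Way Around It with Integer Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A type system for differential privacy may reject a correct program. The usual remedy is to rewrite the program, in the hope that some accepted program is about as accurate. We show that this hope fails for LightDP with real-valued Laplace noise.

Given the answers to $n$ queries of sensitivity one, the Laplace mechanism releases their median with error $O(1/\epsilon)$. We prove that every almost surely halting LightDP program certified at cost $\epsilon$ on all answer vectors has error $\Omega(n/(\epsilon\,\mathrm{polylog}\,n))$, whatever its running time. Up to logarithmic factors, this is the error of releasing all $n$ answers by composition. The bound holds for every $\epsilon$-differentially private mechanism whose likelihood is log-concave in the answers. It therefore survives the addition of noisy max and the exponential mechanism on affine scores. For log-concave mechanisms under $\rho$-zCDP we prove the near-optimal bound $\Omega(\sqrt{n/\rho}/\mathrm{polylog}\,n)$.

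The barrier depends on the noise being continuous. With integer-valued Laplace noise and a suitable global invariant, the same typing rules certify the discrete Laplace mechanism for every integer-valued sensitivity-one function of bounded integer inputs, at arbitrarily small extra cost.

**Keywords** Differential privacy; type systems; lower bounds; log-concavity

## 1. Introduction

Proofs of differential privacy [9] are easy to get wrong, and several languages have been designed to check them. LightDP, due to Zhang and Kifer [26], records in its types how to align the noise of two executions on adjacent inputs. Its distinguishing strength is that it can improve on the composition theorem: it certifies the Sparse Vector method at a cost independent of the number of queries.

The known limitations of LightDP concern particular programs. For example, it does not certify the tight cost of Report Noisy Max, which motivated ShadowDP [25]. Such an example leaves open whether a different program could do the same job and be accepted. LightDP has unbounded loops, hidden state and state-dependent alignments, so there is much room for rewriting.

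In this paper, we determine up to logarithmic factors what rewriting can achieve for one basic task, releasing the median of $n$ query answers. The answer turns on a detail of the semantics. Zhang and Kifer describe their noise as Laplace distributed over the reals, and treat the sample space as countable in their proofs. With real-valued noise, no certified program does much better than composition. With integer-valued noise, a certified program essentially matches the Laplace mechanism. The two errors differ by a factor of $n/\mathrm{polylog}\,n$.

The contributions are:

1. a proof that, with real-valued noise, the output of a certified program is a function of a private trace whose likelihood is log-concave in the input (Section 3);
2. an entropy inequality on the Boolean cube: if a distribution's log-probability has fractional certificates of weight $k$, and it puts mass $0.89$ on one parity, then $k\ge n/\mathrm{polylog}\,n$ (Section 4);
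3. lower bounds for the median, tight up to logarithmic factors, for all log-concave mechanisms under pure and concentrated differential privacy, and hence for LightDP with real-valued noise (Section 5);
4. case studies showing that standard primitives on affine queries do not remove the barrier, while integer-valued noise does (Section 6).

The lower bounds are asymptotic. Their constants and logarithmic exponents are large, and we have not optimized them.

## 2. Preliminaries and Illustrating Example

### 2.1 Distributions

Logarithms are natural. We write $H$ for entropy, $H_2$ for binary entropy, $I$ for mutual information and $\mathrm{KL}$ for relative entropy. We often use Gibbs' inequality: $H(W)\le \mathbb E\log(1/\mu(W))$ for every distribution $\mu$.

A function $p:\mathbb R^n\to[0,\infty)$ is *log-concave* if $\log p$ is concave, with the value $-\infty$ allowed. Examples are Laplace and Gaussian densities, indicators of convex sets, and products of log-concave functions. Prékopa's theorem [20] states that if $F(q,z)$ is jointly log-concave and integrable in $z$, then $q\mapsto\int F(q,z)\,dz$ is log-concave.

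### 2.2 Differential Privacy

A mechanism sees the data only through a vector $q\in\mathbb Z^n$ of query answers. Inputs $q,q'$ are *adjacent* if $\|q-q'\|_\infty\le1$. Let $p_t(q)$ be the density of output $t$ on input $q$, with respect to a fixed $\sigma$-finite measure.

The mechanism is *$\epsilon$-differentially private* ($\epsilon$-DP) if $p_t(q)\le e^\epsilon p_t(q')$ for all adjacent $q,q'$ and almost all $t$. It is *$\rho$-zCDP* [7] if, for all adjacent $q,q'$ and all $b>0$,
$$\int p_t(q)\,\big(p_t(q)/p_t(q')\big)^b\,dt\le e^{\rho b(b+1)}.$$
Both parameters add under adaptive composition. Under either notion, the output laws on any two inputs are mutually absolutely continuous.

**Definition 1 (Log-concave mechanism).** A mechanism is *log-concave* if its densities can be chosen so that, for each $t$, the map $q\mapsto p_t(q)$ extends to a log-concave function on $\mathbb R^n$.

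### 2.3 LightDP

A LightDP type $\mathtt{num}_d$ says that a value changes by the *distance* $d$ between a run and its aligned run. A variable $x$ of type $\mathtt{num}_*$ has its distance tracked in a hidden variable $\hat x$. Each comparison must provably have the same outcome in both runs, given an invariant $\Psi$ that holds throughout execution. A sample from $\mathrm{Lap}\,r$ with distance $d$ costs $|d|/r$.

We consider programs in the core language, whose only random source is $\mathrm{Lap}$. The private input is a list $q$ of length $n$. The only precondition is $|\hat q[i]|\le1$ for all $i$, as for the Sparse Vector method in [26]. A certificate for real inputs is in particular one for integer inputs. We assume that public parameters are fixed, that variables are assigned before they are read, and that the program halts almost surely on every input.

A program is *$\epsilon$-certified* if it type-checks and every halting run has total cost at most $\epsilon$. The lower bound uses two facts about such a program.

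**(F1)** The operands of $\times$ and $/$, list indices, noise scales and returned numbers have distance $0$.

**(F2)** Take a halting run on $q$ whose samples $\eta_j$ have scales $r_j$. Let $d_j$ be their distances for an adjacent input $q+\hat q$. In the run on $q+\hat q$ with samples $\eta_j+d_j$, all comparisons have the same outcomes and every expression changes by its distance. Moreover, $\sum_j|d_j|/r_j\le\epsilon$.

(F1) is read from the syntax and typing rules. (F2) is the invariant behind the soundness proof of [26], established in its Expression lemma and the command cases of its Point-Wise soundness lemma. It concerns individual runs and involves no probability.

In the *real semantics*, $\mathrm{Lap}\,r$ has density proportional to $e^{-|x|/r}$ on $\mathbb R$. In the *integer semantics*, it has mass proportional to $e^{-|x|/r}$ on $\mathbb Z$, and the distances of samples must be integers. We use the real semantics until Section 6.2.

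### 2.4 The Median of $n$ Queries

Let $n$ be odd and let $\mathrm{med}(q)$ be the median coordinate of $q$. An estimate has *error $\alpha$* on a set of inputs if, on each of them, it is within $\alpha$ of $\mathrm{med}(q)$ with probability at least $2/3$.

The median has sensitivity one, so $\mathrm{med}(q)+\mathrm{Lap}(1/\epsilon)$ is $\epsilon$-DP with error $O(1/\epsilon)$. LightDP rejects the direct implementation, because a comparison $q[i]<q[j]$ can change outcome between adjacent inputs.

**What composition gives.** Add $\mathrm{Lap}(n/\epsilon)$ to each $q[i]$, with distance $-\hat q[i]$, and take the median of the results. This program is $\epsilon$-certified, and a union bound gives error $(n/\epsilon)\log(3n)$. With Gaussian noise, the same method is $\rho$-zCDP with error $O(\sqrt{n\log n/\rho})$. Both mechanisms are log-concave.

**Challenges.** A lower bound cannot come from privacy alone, since the Laplace mechanism solves the task. It must also distinguish the median from the maximum. Selecting a coordinate by noisy max and then measuring it is log-concave, and estimates the maximum with error $O(\log n/\epsilon)$.

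### 2.5 Our Approach

By (F1) and (F2), a certified program computes linearly on hidden values and could publish the outcome of every comparison. The inputs and samples that agree with these outcomes form a convex set, up to a null set. Prékopa's theorem then makes their likelihood log-concave.

If the error is below $L/2$, the program computes majority on $\{0,L\}^n$, and a few repetitions compute parity. Under a uniform prior, some trace then has a posterior concentrated on one parity. The logarithm of this posterior is concave, with gradients of $\ell_1$-norm about $\epsilon L$ on the unit cube. Most of the work lies in showing that this forces $\epsilon L\ge n/\mathrm{polylog}\,n$.

## 3. Linear Algorithms: A Model for Certified Programs

### 3.1 The Model

**Definition 2 (Linear algorithm).** A *linear algorithm* keeps a hidden list $\eta$ of samples and a *trace* $t$. At each step it chooses one of the following actions, as a Borel function of the trace so far.

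- *Sample.* Append to $\eta$ a fresh sample from a log-concave density on $\mathbb R$, and append a dummy symbol to $t$.
- *Test.* For an affine form $A$ and a relation $\odot\in\{<,\le,=\}$, append the truth value of $A(q,\eta)\odot0$ to $t$.
- *Open.* For an affine form $A$, append $A(q,\eta)$ to $t$.
- *Halt.* Output a function of $t$.

It must halt almost surely on every $q\in\mathbb Z^n$.

**Definition 3 (Aligned).** A linear algorithm with Laplace samples is *$\epsilon$-aligned* if the following holds. For every halting run with input $q$, samples $\eta$ and trace $t$, and every $v\in\{-1,0,1\}^n$, some samples $\eta'$ produce $t$ on $q+v$ and satisfy
$$\|\eta'-\eta\|_t:=\sum_j|\eta'_j-\eta_j|/r_j\le\epsilon.$$
Here $r_j$ is the scale of the $j$-th sample, which is determined by $t$.

The choice of $\eta'$ may depend on the whole run. Our bound therefore also covers extensions of LightDP with more expressive distance annotations.

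**Lemma 1 (Simulation).** *Every $\epsilon$-certified program has the same output as some $\epsilon$-aligned linear algorithm.*

*Proof.* Run the program symbolically, representing each number as an affine form in $(q,\eta)$ with coefficients determined by the trace. Addition and subtraction act on forms. For a comparison, test the difference of its two sides. Open each value listed in (F1). The result of $\times$ or $/$ is then a constant determined by the trace, and so are all Booleans, list lengths and control flow.

By (F2), the samples $\eta_j+d_j$ preserve every test. They also preserve every opened value, since its distance is $0$. Their cost is at most $\epsilon$. ∎

### 3.2 Log-Concavity of Traces

**Lemma 2 (Log-concavity).**

*(a) The trace of an $\epsilon$-aligned linear algorithm is an $\epsilon$-DP log-concave mechanism.*

*(b) If the trace of any linear algorithm is $\epsilon$-DP or $\rho$-zCDP, then it is a log-concave mechanism.*

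*Proof.* **Free samples.** Read a trace $t$ from left to right, keeping a list $z$ of *free* samples and an affine expression $\eta=\eta_t(q,z)$ for all the samples. A new sample is appended to $z$.

Call a test or opening *idle* if its form, rewritten in $(q,z)$, does not involve $z$. At a non-idle opening, solve for the first free sample with a nonzero coefficient, and remove that sample from $z$. Let $\beta_t$ be the product of the absolute values of these coefficients.

Call $t$ *consistent* if every idle step has its recorded answer at every $q\in\mathbb Z^n$. The trace is almost surely consistent:

- In case (a), chaining alignments shows that a halting trace produced on one integer input is produced on all of them.
- In case (b), the event that the idle answers are right at $q'$ has probability one on input $q'$. By absolute continuity it has probability one on every input, and there are only countably many $q'$.

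On a consistent trace, each idle answer is determined by the earlier entries. As the base measure, we may therefore take counting measure on test answers and Lebesgue measure on non-idle openings.

**The density.** For consistent $t$, let $C_t$ be the set of real pairs $(q,\eta)$ that satisfy all answers in $t$, ignoring equality tests answered "false". It is an intersection of hyperplanes and half-spaces, so it is convex. With $f_j$ the density of the $j$-th sample, put
$$F_t(q,z)=\beta_t^{-1}\,\mathbf 1_{C_t}\big(q,\eta_t(q,z)\big)\prod_j f_j\big(\eta_t(q,z)_j\big),\qquad p_t(q)=\int F_t(q,z)\,dz .$$

For integer $q$, the function $F_t(q,z)$ is the joint density of $(t,z)$. This follows by induction on the steps. Sampling multiplies by a density, testing multiplies by an indicator, and a non-idle opening is a linear change of one variable. Ignoring a false equality test changes nothing: if the test is idle, its answer is right at every integer $q$, and otherwise equality holds only on a null set.

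The integral is finite because the $f_j$ are bounded and integrable. Since $F_t$ is jointly log-concave, $p_t$ is log-concave by Prékopa's theorem. This proves (b) and the log-concavity in (a).

**Privacy in case (a).** Let $t$ be the trace of a halting run $(q_0,\eta^0)$, and let $v\in\{-1,0,1\}^n$. Aligning $N$ times gives $(q_0+Nv,\eta^N)\in C_t$ with $\|\eta^N-\eta^0\|_t\le N\epsilon$. Let $h$ be a limit point of $(\eta^N-\eta^0)/N$, so that $\|h\|_t\le\epsilon$.

Divide each constraint of $C_t$ by $N$ and pass to the limit. The linear part of each equation vanishes at $(v,h)$, and the linear part of each inequality has the correct weak sign there. Hence $C_t+(v,h)\subseteq C_t$, and
$$\eta_t(q+v,z+h_z)=\eta_t(q,z)+h,$$
where $h_z$ lists the free coordinates of $h$. Shifting by $h$ changes the product of Laplace densities by a factor of at most $e^\epsilon$. Integrating over $z$ gives $p_t(q+v)\ge e^{-\epsilon}p_t(q)$ for all $q$. ∎

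## 4. Tame Distributions and Parity

**Definition 4 (Tame distribution).** A distribution $\mu$ with full support on $\{0,1\}^n$ is *$k$-tame* if every $w$ has weights $u^w\in\mathbb R_{\ge0}^n$, with $\sum_iu^w_i\le k$, such that
$$\log\mu(v)\le\log\mu(w)+\sum_{i:\,v_i\ne w_i}u^w_i\qquad\text{for all }v.$$

The weights $u^w$ form a fractional certificate: a point much more likely than $w$ must differ from $w$ on coordinates of large total weight.

Fix a $k$-tame $\mu$ and let $V\sim\mu$. A *random set of rate $x$* contains each index independently with probability $x$. For such a set $S$, define
$$c(x)=\frac1n\sum_i\mathbb E_S\,H\big(V_i\mid V_{(S\cup\{i\})^c}\big),\qquad \Phi(x)=\mathbb E_S\,H(V_S\mid V_{S^c}).$$
In coding theory, $c$ is called the EXIT function, and the identity $\Phi'=nc$ below is the area theorem [4].

**Lemma 3 (Basic properties).** *The function $c$ is nondecreasing and at most $\log2$. For $0<x\le1$,*
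$$\Phi'(x)=n\,c(x),\qquad c(x)\le c(0)+nx,\qquad \log2-c(x)\le \frac{k}{nx}.$$
*If $\mu$ gives one parity probability at least $0.89$, then $\log2-c(0)>1/3$.*

*Proof.* Monotonicity holds because conditioning reduces entropy. Adding $i\notin S$ to $S$ increases $H(V_S\mid V_{S^c})$ by $H(V_i\mid V_{(S\cup\{i\})^c})$, so differentiating in $x$ gives $\Phi'=nc$. The second bound holds because $S$ is nonempty with probability at most $nx$.

Tameness gives $\mu(v)\le e^k2^{-n}$ for all $v$, so $\Phi(1)=H(V)\ge n\log2-k$. Therefore
$$x(\log2-c(x))\le\int_0^1(\log2-c)\le k/n.$$

Finally, under the parity assumption each $V_i$ can be predicted from the other coordinates with error at most $0.11$. Fano's inequality gives $c(0)\le H_2(0.11)<0.35$. ∎

Thus $c$ must rise by a constant between $x=0$ and $x\approx k/n$. We show that tameness limits how fast it can rise. The simplest version of the argument changes one coordinate.

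**Lemma 4 (One coordinate).** *For $0<\delta\le1$, we have $c(\delta)-c(0)\le2k\delta$.*

*Proof.* Choose $i$ uniformly and $S$ of rate $\delta$. Obtain $V'\sim\mu$ from $V$ by resampling the coordinates in $S\cup\{i\}$, conditionally on the others. Let $W$ equal $V'$ at $i$ and $V$ elsewhere. Then
$$H(W)\ge H(W\mid S,i)=H(V)-c(0)+c(\delta).$$

The point $W$ is either $V$ or $V$ with bit $i$ flipped. Both candidates are independent of $S$, so each has expected certificate weight at most $k\delta$ on $S$. Since $V'$ differs from $W$ only inside $S$,
$$\mathbb E\log\mu(V')\le\mathbb E\log\mu(W)+2k\delta.$$
Gibbs' inequality now gives $H(W)\le H(V)+2k\delta$. ∎

Under the parity assumption, Lemmas 3 and 4 with $\delta=1/\sqrt{2n}$ already give $k\ge\sqrt n/9$ for every $n$.

To go further, we copy a whole set of coordinates from $V'$, of rate $\sigma$. This multiplies the entropy gain by $n\sigma$. The difficulty is that the copied values carry information about $S$, so the certificate of $W$ may put its weight on $S$. We repair $W$ at the coordinates that this information exposes. The entropy lost in the repair is bounded by the rise of $c$ near $\delta$.

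**Lemma 5 (Many coordinates).** *Let $0<\sigma\le\delta/2\le1/4$, let $\theta>e\delta$, and let $\kappa=e^{-\lambda}$ with $\lambda\ge18$. Put $\Delta=c(2\delta)-c(\delta/2)$. Then*
$$c(\delta/2)-c(\sigma)\le\frac{k\theta}{n\sigma}+\kappa+7\lambda(\Delta+\kappa)\,\frac{\log(\delta/(\kappa\sigma))}{\log(\theta/(e\delta))}.$$

The proof is in the appendix.

**Theorem 1 (Parity).** *There is a constant $c_0>0$ such that the following holds for all large $n$. If a $k$-tame distribution on $\{0,1\}^n$ gives one parity probability at least $0.89$, then $k\ge c_0\,n/\log^{63}n$.*

*Proof.* Let $\ell$ be the least integer with $4^\ell\ge20\log n$. Put $\kappa=4^{-\ell}$ and $\lambda=\ell\log4$. For large $n$ we have $\lambda\ge18$ and $1/\kappa\le80\log n$. For $b\ge0$, let
$$B_b=c(\kappa^b)-c(\kappa^{b+1}).$$

Fix $b$. Some integer $j$ with $b\ell\le j<(b+1)\ell$ satisfies $c(4^{-j})-c(4^{-j-1})\le B_b/\ell$. Apply Lemma 5 with
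$$\delta=4^{-j}/2,\qquad\sigma=\kappa^{b+2},\qquad\theta=e\delta\kappa^{-60}.$$
Here $\Delta\le B_b/\ell$, $\delta/2\ge\kappa^{b+1}$ and $\delta/\sigma\le\kappa^{-2}/2$. The left side of the lemma is at least $B_{b+1}$. Its last term is at most
$$7\lambda\,(B_b/\ell+\kappa)\cdot\frac{3\lambda}{60\lambda}=0.35\log4\cdot(B_b+\ell\kappa)\le\frac{B_b+\ell\kappa}{2}.$$
Hence
$$B_{b+1}\le\frac{B_b}{2}+E,\qquad\text{where } E=\ell\kappa+2\kappa^{-62}k/n.$$

Let $b^*=\lceil2\log n/\lambda\rceil$. Then $\kappa^{b^*}\le n^{-2}$, and $b^*\ell\le2\log n$ for large $n$. Summing the recurrence over $b<b^*$ gives $\sum_{b=0}^{b^*}B_b\le2B_0+2b^*E$. By Lemma 3,
$$\begin{aligned}
\frac13<\log2-c(0)&\le\big(\log2-c(1)\big)+\sum_{b=0}^{b^*}B_b+\frac1n\\
&\le2\big(\log2-c(\kappa)\big)+2b^*E+\frac1n\\
&\le\frac{2k}{\kappa n}+\frac15+4b^*\kappa^{-62}\frac kn+\frac1n .
\end{aligned}$$
The terms involving $k$ total $O(k\log^{63}n/n)$, and the theorem follows. ∎

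## 5. The Lower Bound

**Theorem 2 (Log-concave mechanisms).** *There is a constant $c_1>0$ such that the following holds for all large odd $n$ and all $\epsilon,\rho\in(0,1]$. Let $\mathcal M$ be a log-concave mechanism on $\mathbb Z^n$. Suppose that a function of its output estimates the median with error $\alpha$ on $\{0,L\}^n$, where $L=\lfloor2\alpha\rfloor+1$.*

*(a) If $\mathcal M$ is $\epsilon$-DP, then $\alpha\ge c_1\,n/(\epsilon\log^{65}n)$.*

*(b) If $\mathcal M$ is $\rho$-zCDP, then $\alpha\ge c_1\sqrt{n/\rho}\,/\log^{64}n$.*

Randomized estimates are included, since their coins can be made part of the output.

*Proof.* **From the median to parity.** Write $n=2m+1$. For $1\le j\le m$, pad $x\in\mathbb Z^m$ with $m+1-j$ entries equal to $L$ and $j$ entries equal to $0$. If $x=Lv$ with $v\in\{0,1\}^m$, the padded vector has median $L$ when $\sum_iv_i\ge j$, and median $0$ otherwise. Since $\alpha<L/2$, one run of $\mathcal M$ decides between these cases with probability at least $2/3$.

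Search for $\sum_iv_i$ by bisection, deciding each step by a majority of $O(\log\log n)$ runs. This uses a fixed number $s=O(\log^2n)$ of runs and finds the parity of $v$ with probability at least $0.9$.

From now on, $t$ denotes the list of all $s$ outputs and $p_t(x)$ its density. This mechanism on $\mathbb Z^m$ is $s\epsilon$-DP or $s\rho$-zCDP. For fixed $t$ all paddings are fixed, so $p_t$ is a product of log-concave functions of $x$.

By mutual absolute continuity, for almost every $t$ the function $p_t$ is either zero throughout $\mathbb Z^m$ or positive throughout $\mathbb Z^m$. We keep only the second kind. For these, $g_t=\log p_t$ is finite and concave on $\mathbb R^m$.

**A Lipschitz envelope.** Define
$$N_t(x)=\max_{y\in\{-1,1\}^m}\big(g_t(x)-g_t(x-y)\big).$$
A supergradient $u$ of $g_t$ at $x$ satisfies $\langle u,y\rangle\le g_t(x)-g_t(x-y)$, so $\|u\|_1\le N_t(x)$. For $K>0$, put
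$$G_t(x)=\max_{x'\in[0,L]^m}\big(g_t(x')-K\|x-x'\|_\infty\big).$$
This function is concave on $\mathbb R^m$ and $K$-Lipschitz for $\|\cdot\|_\infty$. For $x\in\{0,L\}^m$, the supergradient bound gives
$$g_t(x)\le G_t(x)\le g_t(x)+L\,(N_t(x)-K)_+.\tag{1}$$
We choose $K$ so that, for all such $x$,
$$\int e^{G_t(x)}\,dt\le1+e^{-m}.\tag{2}$$

In case (a), take $K=s\epsilon$. Then $N_t(x)\le K$ for almost every $t$, and (2) follows from (1).

In case (b), let $b=\sqrt{m/(s\rho)}$. If $L>b$, the required bound already holds, so assume $b\ge L\ge1$. Take $K=4\sqrt{ms\rho}$. We have $e^{L(N-K)_+}\le1+e^{b(N-K)}$ for every real $N$. Using (1), and applying the zCDP inequality to each of the $2^m$ vectors $y$, we get
$$\int e^{G_t(x)}dt\le1+2^m e^{s\rho b(b+1)-bK}\le1+2^me^{-2m}.$$
This proves (2).

**A biased tame distribution.** Give the pair $(t,v)$ the weight $2^{-m}e^{G_t(Lv)}$. By (1), the pairs in which $t$ reports the parity of $v$ have total weight at least $0.9$. By (2), all pairs together have weight at most $1.01$. So for some $t$, the distribution $\mu(v)\propto e^{G_t(Lv)}$ gives one parity probability at least $0.89$.

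This $\mu$ is $KL$-tame. Indeed, a supergradient $u$ of $G_t$ at $Lw$ has $\|u\|_1\le K$, and we may take $u_i^w=L|u_i|$. Theorem 1 gives
$$K\cdot L\ge c_0m/\log^{63}m.$$
Substituting $K$ and $s=O(\log^2n)$ gives the stated bounds with $L$ in place of $\alpha$. They exceed $2$ for large $n$, and then $\alpha\ge(L-1)/2\ge L/4$. ∎

Combining Lemma 1, Lemma 2(a) and Theorem 2(a) with the program of Section 2.4 gives the main result.

**Theorem 3 (LightDP with real noise).** *Let $n$ be odd and large, and let $0<\epsilon\le1$. Under the real semantics and the conventions of Section 2.3, every $\epsilon$-certified program that estimates the median with error $\alpha$ on $\mathbb Z^n$ has*
$$\alpha\ge c_1\frac{n}{\epsilon\log^{65}n}.$$
*Some $\epsilon$-certified program achieves $\alpha=(n/\epsilon)\log(3n)$.*

## 6. Case Studies

### 6.1 Adding Noisy Max and Other Primitives

Zhang and Kifer name noisy max as the first challenge for extending LightDP. Adding it as a trusted primitive does not help with the median. Nor does adding any of the following, since each is log-concave when its queries or scores are affine in $q$.

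- *Additive log-concave noise*, including Laplace, Gaussian and $K$-norm noise [12]. The density is $f(t-Aq)$ with $f$ log-concave and $A$ affine.
- *Report Noisy Max and Sparse Vector* [10], with log-concave noise. Up to ties, each output is a conjunction of linear inequalities in $(q,\eta)$, so Prékopa's theorem applies.
- *The exponential mechanism* [17] over finitely many candidates. With scores $a_j$, the log-probability $a_t(q)-\log\sum_je^{a_j(q)}$ is concave.

The joint density of an adaptive sequence of these mechanisms and of certified traces is a product of log-concave functions. Theorem 2 therefore applies whenever the joint output is private, however that privacy is proved.

Likewise, Lemma 2(b) covers any new sampling rule for a log-concave density, provided that the resulting traces are $\epsilon$-DP or $\rho$-zCDP.

### 6.2 Integer Noise

Prékopa's theorem fails for sums over a lattice, and a program can exploit this. An integer sample that is known to lie in $[0,1]$ is a hidden bit. When the scale $r$ is large, flipping that bit in the aligned run costs only $1/r$.

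The macro in Figure 1 uses such a bit to divide a hidden integer by two. It follows the masked-opening technique of secure multiparty computation [8].

```
Halve(a):
  b := 2;
  while ((b < 0) ? true : (b > 1))
    η1 := Lap r;  b := η1;
  η2 := Lap r;  z := η2;
  y := a + b + z + z;
  w := 0;
  while (w + w > y)      w := w - 1;
  while (w + w + 1 < y)  w := w + 1;
  if (w + w = y) then  quo := w - z - b;  rem := b;
  else                 quo := w - z;      rem := 1 - b;
```
*Figure 1. Hidden division by two.*

The variable $w$ has type $\mathtt{num}_0$, and the other normal variables have type $\mathtt{num}_*$. Each sample is used once, by storing it in a star-typed variable, as [26] suggests. The distances of $\eta_1$ and $\eta_2$ are
$$d_1=(\hat a\times\hat a=1)\;?\;\big(\eta_1=0\;?\;1:(\eta_1=1\;?\;{-1}:0)\big):0,\qquad d_2=-(\hat a+\hat b)/2 .$$

The examples in [26] take $\Psi$ to be the precondition, but the rules allow any global invariant. We take the precondition together with
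$$\hat y=0\quad\wedge\quad\big(\hat b=0\ \vee\ b,\,b+\hat b\in\{0,1\}\big),\tag{3}$$
where the distances of local variables start at $0$.

**Lemma 6 (Halving).** *Halve type-checks and maintains (3). Under the integer semantics, suppose that $a$ and $\hat a$ are integers with $|\hat a|\le2$. Then:*

1. *it halts almost surely, with $\mathit{quo}=\lfloor a/2\rfloor$ and $\mathit{rem}=a\bmod2$;*
2. *the aligned values of $\mathit{quo}$ and $\mathit{rem}$ are $\lfloor(a+\hat a)/2\rfloor$ and $(a+\hat a)\bmod2$;*
3. *all distances are integers, and every run costs at most $2/r$.*

*Proof.* The map $\eta_1\mapsto\eta_1+d_1$ is either the identity or the exchange of $0$ and $1$. So both assignments to $b$ maintain (3). The assignment to $y$ sets $\hat y=\hat a+\hat b+2\hat z=0$. By (3), every comparison in the macro has the same outcome in both runs, which is what the typing rule requires.

The first loop ends almost surely, with $b\in\{0,1\}$. The last two loops end with $y\in\{2w,2w+1\}$. Claim 1 follows from $a=y-b-2z$.

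After the first loop, $\hat b=\pm1$ if $\hat a$ is odd, and $\hat b=0$ otherwise. Hence $d_2$ is an integer with $|d_2|\le1$. The aligned values satisfy
$$a+\hat a=y-(b+\hat b)-2(z+\hat z),\qquad b+\hat b\in\{0,1\},$$
so the same calculation gives claim 2.

Rejected samples have distance $0$. The accepted sample and $\eta_2$ each cost at most $1/r$. This gives claim 3. ∎

**Theorem 4 (LightDP with integer noise).** *Let $M$ be a power of two, and let $\epsilon\in(0,1]$ and $\gamma\in(0,1)$. Let $f:\{0,\dots,M\}^n\to\{0,\dots,M\}$ have sensitivity one and a Boolean circuit of size $G$. Under the integer semantics, with the invariant (3), there is a program with these properties:*

- *it is $\epsilon$-certified and $\epsilon$-DP on all of $\mathbb Z^n$;*
- *on each $q\in\{0,\dots,M\}^n$, it outputs exactly $f(q)+\mathrm{Lap}\big(1/((1-\gamma)\epsilon)\big)$;*
- *on these inputs, its expected running time is polynomial in $G$, $n$, $M$ and $1/(\gamma\epsilon)$.*

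Every integer-valued function of sensitivity one on this domain has such a range, after a constant is subtracted.

*Proof.* Write $2M=2^d$, and let $\phi(x)$ be the distance from $x$ to the nearest multiple of $2M$. The map $\phi$ is $1$-Lipschitz, depends only on $x\bmod2^d$, and is the identity on $[0,M]$. So $\tilde f(q)=f(\phi(q_1),\dots,\phi(q_n))$ has sensitivity one on $\mathbb Z^n$ and extends $f$. It is computed from the low $d$ bits of the inputs by a circuit of size $O(G+nd)$ with AND, XOR and NOT gates.

The program has one star-typed variable per wire and proceeds as follows.

1. It extracts the low $d$ bits of each $q[i]$ by $d$ calls to Halve, each applied to the previous quotient.
2. It evaluates the circuit. For bits $x$ and $x'$, $\mathrm{Halve}(x+x')$ returns their AND as the quotient and their XOR as the remainder. NOT is $1-x$.
3. It assembles the output bits into a star-typed variable $F$ by repeated doubling and addition.
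4. It samples $\eta_3$ from $\mathrm{Lap}(1/((1-\gamma)\epsilon))$ with distance $-\hat F$, and returns $F+\eta_3$, which has distance $0$.

By induction using Lemma 6, each call in step 1 has $|\hat a|\le1$. Each wire holds a bit in both runs, so each call in step 2 has $|\hat a|\le2$. It follows that $F=\tilde f(q)$ and $F+\hat F=\tilde f(q+\hat q)$, and so $|\hat F|\le1$.

If there are $N$ calls to Halve, choose $r=2N/(\gamma\epsilon)$. The total cost is at most $2N/r+(1-\gamma)\epsilon=\epsilon$.

The typing environment is injective, as [26] requires. It fixes the hidden distance variables, and given these it translates or permutes each other variable. Privacy also follows directly, because the output is $\tilde f(q)+\eta_3$.

Each call runs its first loop $O(r)$ times in expectation. On inputs in $\{0,\dots,M\}^n$, it runs the other loops $O(M+r)$ times in expectation. ∎

The median has circuits of polynomial size. Take $M\ge n/\epsilon$ and require accuracy only on $\{0,\dots,M\}^n$. With integer noise, Theorem 4 gives error $O(1/\epsilon)$. With real noise, the bound of Theorem 3 still holds: either $L\le M$ and Theorem 2 applies, or $\alpha\ge M/2$. The task and the typing rules are the same in both cases.

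## 7. Related Work

**Alignment and coupling proofs.** The closest earlier work is ShadowDP [25], which observes that LightDP does not verify the tight cost of Report Noisy Max and adds shadow executions to do so. CheckDP [24] automates the search for alignments. Coupling-based systems [2, 5] also verify noisy max. These works compare proof systems on given programs. We know of no published accuracy lower bound that holds for every LightDP program for a task.

Our bound covers compositions of the algorithms in Section 6.1. It does not cover arbitrary ShadowDP programs or coupling proofs, which need not keep the whole trace private. It also does not cover sensitivity type systems such as Fuzz [21], which can compute nonlinearly on private values.

**The power of privacy primitives.** Steinke [22] asked whether noise added to arbitrary low-sensitivity queries can replace the exponential mechanism. Leeman and Manurangsi [14] showed that Gaussian noise nearly can. Theorem 2 addresses the reverse direction: selection and noise addition on affine functions of $q$ cannot replace even one nonlinear low-sensitivity query.

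Separations are also known for the local [13] and two-party [16] models, where the restriction is on who holds the data. Packing arguments [12] apply to all private mechanisms, so they cannot give more than $O(1/\epsilon)$ for our task.

**Discrete and continuous noise.** Floating-point samplers can break privacy proofs carried out over the reals [18], and recent work verifies such samplers directly [23]. Theorems 3 and 4 show a different effect: discreteness changes the accuracy that a proof system can certify.

**Techniques.** Theorem 1 is in the spirit of the satisfiability coding lemma of Paturi, Pudlák and Zane [19], which bounds the number of isolated solutions of a narrow CNF. Here the constraints are soft and the certificates are fractional. Such certificates go back to Aaronson [1], and Lovett and Zhang [15] study them for bounded functions. The repair step in Lemma 5 borrows from density restoration in lifting theorems [11] and from spread families [3]. The comparison between relative entropy and Hellinger distance used in the appendix is standard [6].

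## 8. Conclusions and Future Work

With real-valued noise, no rewriting lets LightDP release the median much more accurately than composition does. Richer distance annotations and log-concave primitives leave this unchanged. An extension that removes the barrier must give up log-concavity, for example through a nonlinear operation on hidden values, comparisons that stay secret, or discrete noise. The last of these needs no new typing rule.

Two questions remain open. The first is whether the logarithmic losses in Theorem 2 can be removed. The second is whether a bound near $\sqrt n/\epsilon$ holds for $(\epsilon,\delta)$-DP log-concave mechanisms with inverse-polynomial $\delta$. Our proof of Theorem 2(b) needs tail bounds that such mechanisms need not satisfy.

## Appendix: Proof of Lemma 5

We begin with an auxiliary lemma. For distributions $p,r$ on a finite set, let $d(p,r)=\|\sqrt p-\sqrt r\|_2$. This is a metric, and it satisfies the standard bounds $d^2\le\mathrm{KL}(p\|r)$ and $d^2\le\|p-r\|_1$.

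**Lemma 7 (Bounded ratio).** *If $p\le Cr$ pointwise, then $\mathrm{KL}(p\|r)\le(2+\log C)\,d(p,r)^2$.*

*Proof.* It suffices to sum the inequality
$$x\log x-x+1\le\big(2+\max(\log x,0)\big)(\sqrt x-1)^2$$
against $r$, with $x=p/r$. The case $x=0$ is clear, so put $x=y^2$ with $y>0$.

For $y\ge1$, the right side minus the left side is $(y-1)(3y-1)-2(2y-1)\log y$. This is convex on $[1,\infty)$, and it vanishes at $1$ together with its derivative.

For $y\le1$, put $z=1/y$. The difference is $y^2(z^2-4z+3+2\log z)$. The bracket vanishes at $z=1$ and is nondecreasing. ∎

**Setup.** Draw independent uniform $U_i\in[0,1]$, independently of $V$. Let
$$T=\{i:U_i\le\sigma\}\ \subseteq\ S=\{i:U_i\le\delta\}.$$
Obtain $V'$ from $V$ by resampling the coordinates in $S$ from their conditional law given $V_{S^c}$. Then $V'\sim\mu$. Let $W^0$ equal $V'$ on $T$ and $V$ elsewhere.

**Step 1: the hybrid gains entropy.** The set $S\setminus T$ has rate $\delta-\sigma\ge\delta/2$. By the chain rule and Lemma 3,
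$$H(V'_T\mid V,S,T)=\mathbb E_{S,T}\,H(V_T\mid V_{S^c})=\Phi(\delta)-\Phi(\delta-\sigma)\ge n\sigma\,c(\delta/2).\tag{4}$$
Also, $H(V_{T^c}\mid S,T)=H(V)-\Phi(\sigma)\ge H(V)-n\sigma\,c(\sigma)$. Adding the two bounds gives
$$H(W^0\mid S,T)\ge H(V)+n\sigma\big(c(\delta/2)-c(\sigma)\big).\tag{5}$$

**Step 2: the copied values say little about $S$.** We claim that
$$J:=I(S;V'_T\mid V,T)\le7\lambda\,n\sigma(\Delta+\kappa).\tag{6}$$

Let $\tilde S$ be a fresh random set of rate $\delta$. Let $p_i$, $r_i$ and $p_i^*$ be the conditional laws of $V_i$ given the coordinates of $V$ outside $S\cup\{i\}$, outside $\tilde S\cup\{i\}$, and outside $S\cup\tilde S\cup\{i\}$, respectively. Put $\bar r_i=(1-\kappa)r_i+\kappa/2$. Write $\bar{\mathbb E}$ for expectation combined with averaging over $i$.

The set $S\cup\tilde S$ has rate $2\delta-\delta^2$, so
$$\bar{\mathbb E}\,\mathrm{KL}(p_i\|p^*_i)=\bar{\mathbb E}\,\mathrm{KL}(r_i\|p^*_i)=c(2\delta-\delta^2)-c(\delta)\le\Delta.$$
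Moreover, $d(r_i,\bar r_i)^2\le\kappa$. The triangle inequality along $p_i,p_i^*,r_i,\bar r_i$ gives $\bar{\mathbb E}\,d(p_i,\bar r_i)^2\le3(2\Delta+\kappa)$. By Lemma 7 with $C=2/\kappa$,
$$\bar{\mathbb E}\,\mathrm{KL}(p_i\|\bar r_i)\le6(\lambda+2.7)(\Delta+\kappa).$$

Conditioning on $i\in T$ does not change the joint law of $V$, $S\setminus\{i\}$ and $\tilde S$. Given these and $i\in T$, the bit $V'_i$ has law $p_i$. Since $\tilde S$ is independent of everything else, Gibbs' inequality gives
$$H(V'_T\mid V,T)\le\mathbb E\sum_{i\in T}\log\frac1{\bar r_i(V'_i)}=n\sigma\Big(c(\delta)+\bar{\mathbb E}\,\mathrm{KL}(p_i\|\bar r_i)\Big).$$
Subtract (4) and use $c(\delta)-c(\delta/2)\le\Delta$. This gives $J\le n\sigma(6\lambda+17.2)(\Delta+\kappa)$, which implies (6) because $\lambda\ge18$.

**Step 3: few disagreements can be located.** Let
$$X=(V,T,V'_T),\qquad D=\{j\notin T:V'_j\ne V_j\}\subseteq S\setminus T.$$
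Starting from $X$, ask questions of the form "is $j\in D$?". At each stage, ask about the least unasked $j$ whose conditional probability of lying in $D$, given $X$ and the earlier answers, exceeds $\theta$. Stop when no such $j$ remains.

Let $A$ be the sequence of answers and $R\subseteq D$ the set of indices answered "yes". By the stopping rule,
$$\Pr[j\in D\setminus R\mid X,A]\le\theta\qquad\text{for every }j.\tag{7}$$

Let $\pi_1,\pi_2,\dots$ be the conditional probabilities of "yes" for the questions asked. Then $\mathbb E|R|=\mathbb E\sum_a\pi_a$. Since $H_2(\pi)\le\pi\log(e/\pi)$ and each $\pi_a>\theta$,
$$H(A\mid X)=\mathbb E\sum_aH_2(\pi_a)\le\mathbb E|R|\cdot\log(e/\theta).$$

Given $T$ alone, each index outside $T$ lies in $S$ independently, with probability at most $\delta$. Given $(X,A)$, the set $S$ is certain to contain $R$. The relative entropy of the second conditional law of $S$ with respect to the first is therefore at least $|R|\log(1/\delta)$. As $V$ is independent of $(S,T)$,
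$$\mathbb E|R|\cdot\log(1/\delta)\le I(S;X,A\mid T)\le J+H(A\mid X).$$
Combining the last two displays,
$$\mathbb E|R|\le\frac{J}{\log(\theta/(e\delta))}.\tag{8}$$

**Step 4: the repaired hybrid cannot gain much entropy.** Let $W$ be $W^0$ with the bits in $R$ flipped. It is determined by $(X,A)$, and it differs from $V'$ exactly on $D\setminus R$. By tameness and (7),
$$\mathbb E\log\mu(V')\le\mathbb E\log\mu(W)+k\theta.$$
Gibbs' inequality then gives $H(W)\le H(V)+k\theta$.

Put $\xi=\kappa\sigma/\delta$. Apply Gibbs' inequality to $R$, using the distribution $\xi^{|R|}(1+\xi)^{-|S|}$ on subsets of $S$. Since $\xi\,\mathbb E|S|=\kappa n\sigma$,
$$H(R\mid S)\le\mathbb E|R|\cdot\log(1/\xi)+\kappa n\sigma.$$
The pair $(W,R)$ determines $W^0$, so
$$H(W^0\mid S,T)\le H(W)+H(R\mid S)\le H(V)+k\theta+\kappa n\sigma+\mathbb E|R|\cdot\log\frac{\delta}{\kappa\sigma}.$$
Compare this with (5), substitute (8) and (6), and divide by $n\sigma$. This proves Lemma 5. ∎
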